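# The shortest conditionally valid intervals for a population with fixed attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

When the attributes of a population are held fixed, a confidence interval need not account for the variation they explain. Jin and Rothenhäusler (2021) obtain this gain in full if the regression function is estimated consistently. Their intervals are conservative if the fit converges to a wrong limit. We ask how much conservativeness is necessary when the regression function cannot be learned.

We consider weighted averages of conditional means, with no dominant weight. Intervals must be asymptotically valid at the realized attributes for all means and all independent heteroskedastic errors satisfying moment bounds. Their length is assessed, in probability, under a working model. For every Gaussian working model with well-conditioned covariance, we show that a semidefinite program gives the optimal length among all intervals. We solve the program asymptotically for linear working models with many weak, independent, Gaussian or bounded attributes. For the population mean, the unavoidable excess variance is the squared bias of a population ridge fit with $n$ degrees of freedom. Finally, we give a non-Gaussian working model on factorial designs in which no conservative quadratic variance estimator gains anything, while a nonquadratic one removes all conservativeness.

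## 1 Introduction

Suppose a clinic measures an outcome on each of its $n$ patients and wants the average expected outcome of these same patients. Their attributes are fixed, so only the measurement noise should determine the width of a confidence interval. With one measurement per patient, however, noise must be separated from real differences between patients.

Jin and Rothenhäusler (2021), hereafter JR, make this separation by regressing on the attributes and averaging squared residuals. They treat i.i.d. attributes in their Section 3.2 and arbitrary fixed attributes in their Appendix C.1. A consistent regression gives exact asymptotic coverage. With held-out residuals, an inaccurate regression adds its prediction error to the variance estimate.

With many attributes, the prediction error does not vanish. Some loss is then to be expected, since no variance estimator is consistent for all fixed means (Kuchibhotla et al., 2018, Lemma 6.1). That result does not quantify the loss, and Remark 6.1 of the same paper asks which conservative estimator comes closest to the truth. The following example previews our answer.

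**Example 1 (Many weak attributes).** Each patient has $p$ independent standard normal attributes, with $p/n\to\gamma\in(0,\infty)$. Coverage is required for every regression function. We assess length in a linear model with independent $N(0,r^2/p)$ coefficients and $N(0,\sigma^2)$ errors. Write the length as $2z_{1-\alpha/2}\sqrt{v/n}$. Corollary 1 shows that the smallest attainable $v$ is
$$
\sigma^2+r^2\big(1-\gamma^{-1/2}\big)_+^2 .
$$
The table gives limiting variances for $\sigma^2=r^2=1$. Its second row is a lower bound on the expected variance estimate, for any regression method (Section A.1).

| $p/n$ | 1/2 | 1 | 2 | 4 | 16 |
|---|---|---|---|---|---|
| Super-population variance | 2 | 2 | 2 | 2 | 2 |
| Held-out squared residuals | 1.41 | 1.62 | 1.78 | 1.88 | 1.97 |
| **Shortest valid interval** | **1** | **1** | **1.09** | **1.25** | **1.56** |
| True conditional variance | 1 | 1 | 1 | 1 | 1 |

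At $p=4n$, held-out residuals remove at most 12% of the variance due to the attributes. The best valid interval removes exactly 75%.

We prove three results. Theorem 1 reduces the search over all intervals to a semidefinite program, for arbitrary attributes and a well-conditioned Gaussian working model. Theorem 2 evaluates the program for many weak independent attributes. It allows unequal effect variances, heteroskedasticity, and weights chosen after seeing the attributes. Theorem 3 finds the optimum in a family of non-Gaussian working models, where it can be strictly smaller than the covariance suggests.

These results concern linear parameters of the population at hand. They require coverage at the realized attributes, uniformly over regression functions. This is stronger than coverage in probability over i.i.d. attributes, and Remark 2 shows that the two guarantees have different prices. We do not treat transfer to a new population.

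## 2 Inferential targets

### 2.1 Conditional parameters and working models

Write $\langle u\rangle=n^{-1}\sum_i u_i$ for $u\in\mathbb R^n$. Products, powers and inequalities of vectors are entrywise. For matrices, $\|\cdot\|$ is the operator norm. Fix $\alpha\in(0,1)$, $z=z_{1-\alpha/2}$ and a constant $B\ge1$.

Given the attributes, we observe $Y=\mu+\varepsilon\in\mathbb R^n$, with independent centered errors. The conditional parameter and its usual estimator are
$$
\theta_n=\langle a\mu\rangle,\qquad \hat\theta_n=\langle aY\rangle ,
$$
where the weights $a$ are known functions of the attributes. The population mean has $a\equiv1$. Up to scaling, subgroup means and least-squares coefficients conditional on the regressors also have this form.

**Assumption 1.** The weights satisfy $\langle a^2\rangle=1$ and $\langle a^4\rangle\le B$.

Let $\mathcal P_n(L)$ contain all laws as above with $\mu\in\mathbb R^n$, $E\varepsilon_i^2\ge1/L$ and $E\varepsilon_i^4\le L$. When the attributes are distinct, leaving $\mu$ unrestricted means leaving the regression function unrestricted. A sequence of intervals $C_n=C_n(Y)$ is *valid* if
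$$
\liminf_{n\to\infty}\ \inf_{\mathbb P\in\mathcal P_n(L)}\mathbb P(\theta_n\in C_n)\ge1-\alpha\qquad\text{for every }L.
$$

A *working model* is a law $\mathbb Q_n$ for $Y$, typically obtained by drawing $\mu$ from a prior. It is used only to assess length. For a bounded nonnegative sequence $v_n$, we say that $C_n$ *attains* $v_n$ if
$$
\mathbb Q_n\Big\{|C_n|>2z\sqrt{(v_n+\epsilon)/n}\Big\}\to0\qquad\text{for every }\epsilon>0 .
$$
Intervals may depend on the attributes and on $\mathbb Q_n$. They need not be centered at $\hat\theta_n$.

### 2.2 Related work

*Conservative variance estimation.* Abadie et al. (2014, 2020), Fogarty (2018) and JR use attributes to reduce conservativeness. Gao and Ding (2026) describe the fixed-design bias of the sandwich estimator. Harshaw et al. (2021) optimize quadratic variance bounds for experiments, and Yap (2026) studies conservative quadratic estimators under heterogeneous means. Optimizing a quadratic bound is thus an existing idea. We add a matching lower bound over all intervals, together with the value of the optimum.

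*Many covariates.* Cattaneo et al. (2018) and Kline et al. (2020) estimate variances without learning the regression function. They assume an exactly or nearly correct linear model with $p<n$. Dicker (2014) and Kong and Valiant (2018) allow $p>n$ by using random sampling of the attributes.

*Factor analysis and random matrices.* Apart from a norm constraint, our program is dual to weighted minimum trace factor analysis (Shapiro, 1982). Saunderson et al. (2012) relate exact recovery in the unweighted problem to ellipsoid fitting, whose threshold was recently determined (Misiakiewicz and Wen, 2026; de la Cerda et al., 2026). Here we need the optimal value, including for full-rank signals. For equal weights that value is a spectral edge, as in the semidefinite program of Montanari and Sen (2016). Our proof uses the barrier method of Batson et al. (2012), regularized as in Chafaï and Tikhomirov (2018), and the resolvent method of Marchenko and Pastur (1967) and Silverstein and Bai (1995).

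*Deconvolution.* Matias (2002), Schwarz and Van Bellegem (2010), and Kotekal and Gao (2024) estimate an unknown Gaussian noise variance from a convolution. Theorem 3 combines this idea with the one-sided neighborhood method of Donoho (1988). It also uses the approximate normality of orthogonally transformed errors, as in Freedman and Lane (1980).

## 3 Optimal conditional inference

### 3.1 Arbitrary attributes

For a cap $b\ge\max_i a_i^2$, define
$$
\mathcal A_n(b)=\{A:\ 0\preceq A\preceq bI,\ \ A_{ii}\ge a_i^2\text{ for all }i\}.
$$
For $A\in\mathcal A_n(b)$, consider the interval
$$
C_n(A)=\Big[\hat\theta_n\pm \frac zn\sqrt{Y^\top AY}\Big]. \tag{1}
$$
Positive semidefiniteness protects against unknown means, and the diagonal constraint protects against unknown variances. The cap makes $Y^\top AY$ concentrate. If the working model is centered with covariance $S_n$, the best such matrix solves
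$$
V_n(b)=\min_{A\in\mathcal A_n(b)}\frac1n\operatorname{tr}(AS_n). \tag{2}
$$

**Theorem 1 (Quadratic intervals suffice).** Suppose Assumption 1 holds and $\mathbb Q_n=N(0,S_n)$, with $B^{-1}I\preceq S_n\preceq BI$.

1. For any caps $b_n=o(n)$, the interval (1) built from a minimizer of (2) is valid and attains $V_n(b_n)$.
2. If any valid interval attains $v_n$, then $v_n\ge V_n(b_n)-o(1)$ for some caps $b_n=o(n)$.

The proof is in Section B.1. The dual of (2) gives a second explanation of the data, with different means and as much independent noise as possible. This explanation is contiguous to the working model, so a valid interval must allow for it. For linear parameters and Gaussian working models, the theorem answers the question of Kuchibhotla et al. (2018) in terms of interval length.

**Remark 1 (Unobserved attributes).** JR suggest that conservativeness may be unavoidable when one conditions on unobserved variables. Suppose these variables contribute independent $N(0,u_i^2)$ effects to the means, and the errors are $N(0,\sigma_i^2)$. Then $S_n$ is diagonal and $V_n=\langle a^2(\sigma^2+u^2)\rangle$. Under the conditions of Theorem 1, no part of the latent variance can be removed.

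### 3.2 Many weak attributes

We now evaluate the optimum for a linear working model. The attributes are drawn once and then held fixed.

**Assumption 2.** The $n\times p$ attribute matrix $X$, with $p=p_n$ arbitrary, has i.i.d. entries from a fixed law. This law has mean zero and variance one, and is either Gaussian or bounded. The deterministic numbers $\tau_1,\dots,\tau_p$, which may depend on $n$, satisfy $0\le\tau_j\le B$ and $n^{-1}\sum_j\tau_j\le B$.

The working model has $\mu=X\beta$, with independent $\beta_j\sim N(0,\tau_j/n)$ and $\varepsilon_i\sim N(0,\sigma_i^2)$. Thus
$$
\mathbb Q_n=N\big(0,K+\operatorname{diag}(\sigma^2)\big),\qquad K=\frac1nX\operatorname{diag}(\tau)X^\top . \tag{3}
$$
For $N>0$ and a nonzero vector $c\ge0$, define
$$
\Psi(N)=\min\Big\{\frac1n\sum_{j}\tau_j(1-f_j)^2:\ \sum_jf_j^2\le N\Big\},\qquad
N(c)=\frac{(\sum_ic_i)^2}{\sum_ic_i^2}.
$$
Here $N(c)$ is Kish's effective sample size. The objective in $\Psi$ is the expected squared bias from shrinking each $\beta_j$ to $f_j\beta_j$. When the constraint binds, the optimal factors have the ridge form $f_j=\tau_j/(\tau_j+\lambda)$. So $\Psi(N)$ is the squared bias of a population ridge fit with at most $N$ degrees of freedom, counted as $\sum_jf_j^2$.

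**Theorem 2 (Exact optimal variance).** Under Assumption 2, the following holds for almost every sequence of attribute matrices. It holds simultaneously for all weights satisfying Assumption 1 and all variances $\sigma_i^2\in[B^{-1},B]$. Under the working model (3), a valid interval attaining $v_n$ exists if and only if $v_n\ge v_n^*-o(1)$, where
$$
v_n^*=\min_{c\ge|a|}\Big\{\langle\sigma^2c^2\rangle+\langle c^2\rangle\,\Psi\big(N(c)\big)\Big\}. \tag{4}
$$
The interval obtained from (2) with $b_n=n^{2/3}$ attains $v_n^*$.

The proof is in Section B.2. Formula (4) allows small weights to be enlarged in the variance estimate. This adds noise, but it raises the effective sample size. With constant $\sigma_i$, a minimizer has the form $c_i=\max(|a_i|,t)$, because this choice minimizes $\langle c^2\rangle$ for a given $\langle c\rangle$.

**Corollary 1 (Population mean).** In Theorem 2, let $a\equiv1$. Then
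$$
v_n^*=\langle\sigma^2\rangle+\Psi(n).
$$
The interval computed with $S_n=K+I$ and $b_n=n^{2/3}$ is optimal for all $\sigma_i^2\in[B^{-1},B]$ and every fixed positive multiple of $\tau$. If $\tau_j=r^2n/p$ for all $j$, then $\Psi(n)=r^2(1-\sqrt{n/p})_+^2$.

The excess $\Psi(n)$ does not depend on the noise level, unlike the prediction error paid by held-out residuals. Theorem 2 also tolerates an unrestricted intercept or other low-dimensional component (Section A.2).

**Remark 2 (The value of i.i.d. sampling).** In Example 1, suppose the units are i.i.d. with a known attribute law, and conditional coverage is required only in probability over the attributes. Then a moment estimator attains $\sigma^2$ for every $\gamma$ (Section A.3). For $p>n$, the term $r^2(1-\sqrt{n/p})^2$ is therefore the price of giving up this sampling justification.

### 3.3 A non-Gaussian working model

Gaussianity matters in Theorem 1. To show this, let $n$ run through powers of two, and let $U$ be an orthogonal matrix with entries $\pm n^{-1/2}$. Its columns may be the contrasts of a full factorial design with one unit per cell.

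Fix $\sigma>0$ and a law $\pi$ with mean zero and variance $r^2$. Take as working model
$$
Y=U\beta+\varepsilon,\qquad \beta_j\overset{\text{i.i.d.}}{\sim}\pi,\qquad \varepsilon\sim N(0,\sigma^2I), \tag{5}
$$
with $\beta$ and $\varepsilon$ independent. The covariance is $(\sigma^2+r^2)I$. Hence every $A\in\mathcal A_n(b)$ has $E(Y^\top AY)/n\ge\sigma^2+r^2$. Define
$$
g(\pi)=\sup\{g\ge0:\ \pi=\nu*N(0,g)\text{ for some law }\nu\}.
$$

**Theorem 3 (Only the Gaussian component is unavoidable).** Let $a\equiv1$. Under the working model (5), a valid interval attaining $v_n$ exists if and only if $v_n\ge\sigma^2+g(\pi)-o(1)$. One interval, depending on neither $\sigma$ nor $\pi$, attains this value.

The proof is in Section B.3. If $\pi$ is bounded and nondegenerate, then $g(\pi)=0$ and the true conditional variance is attained. Yet $\mu$ cannot be estimated consistently, because each $\beta_j$ is observed only once, with noise variance $\sigma^2$. The interval remains valid for arbitrary means and heteroskedastic, non-Gaussian errors. We make no claim about its rate of convergence.

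# Supplementary material

Constants $C$ do not depend on $n$ and may change between lines. We repeatedly use the bound
$$
\operatorname{Var}(x^\top Mx)\le C\|M\|_F^2, \tag{6}
$$
which holds when $x$ has independent centered entries with bounded fourth moments.

## A Deferred discussion

### A.1 Held-out residuals

Under $N(0,S)$, any predictor of $Y_i$ from the other outcomes has mean squared error at least $1/(S^{-1})_{ii}$. By Jensen's inequality, the average over $i$ is at least $n/\operatorname{tr}S^{-1}$. In Example 1, the Marchenko–Pastur theorem gives $n^{-1}\operatorname{tr}S^{-1}\to s$, where $s>0$ solves
$$
1/s=\sigma^2+r^2/(1+r^2s/\gamma).
$$
The second row of the table reports $1/s$.

### A.2 An unrestricted low-dimensional component

Let $F$ be an orthogonal projection of rank $o(n)$ with all $F_{ii}\le1/2$. In the upper bound of Section B.2, replace $A_0$ by $(I-F)A_0(I-F)$. This changes it by $o(n)$ in trace norm. Compute $\Delta$ from the new matrix, and add $4(I-F)\Delta(I-F)$ in place of $\Delta$.

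The $i$th diagonal entry of the added matrix is at least $\Delta_{ii}$, and its trace is at most $4\operatorname{tr}\Delta$. The upper bound therefore still holds, now with $AF=0$. The length is then unchanged when any vector in the range of $F$ is added to $\mu$.

### A.3 Details for Remark 2

Let $(Z_i,Y_i)$ be i.i.d., with $Z_i\sim N(0,I_p)$, $EY_i^4\le L$ and $E\operatorname{Var}(Y_i\mid Z_i)\ge1/L$. In the spirit of Dicker (2014) and Kong and Valiant (2018), set
$$
\hat v=\langle Y^2\rangle-\frac1{n(n-1)}\sum_{i\ne k}Y_iY_kZ_i^\top Z_k .
$$
Bessel's inequality gives
$$
E\hat v=EY_1^2-\|E(Y_1Z_1)\|^2\ge E\operatorname{Var}(Y_1\mid Z_1),
$$
with equality for a linear regression function. Hoeffding's variance formula and Cauchy–Schwarz give $\operatorname{Var}(\hat v)\le C(1/n+p/n^2)$. Applying Lyapunov's theorem given the attributes yields conditional coverage at least $1-\alpha-o_P(1)$.

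## B Proofs for main results

### B.1 Proof of Theorem 1

We first show that every contiguous explanation of the data gives a lower bound.

**Lemma 1.** Suppose a valid interval attains $v_n$ under $\mathbb Q_n$. Let $\mathbb M_n$ be a mixture over $\mu$ of the laws $N(\mu,D)$, where $D=\operatorname{diag}(d)$ and $d\in[1/L,L]^n$ for a fixed $L$. If $\mathbb M_n$ is contiguous with respect to $\mathbb Q_n$, then $v_n\ge\langle a^2d\rangle-o(1)$.

*Proof.* Suppose not, and put $\omega_n=(\langle a^2d\rangle/n)^{1/2}$. Along a subsequence, for some $\kappa<1$, the event $E_n=\{|C_n|>2\kappa z\omega_n\}$ has $\mathbb Q_n(E_n)\to0$. By contiguity, $\mathbb M_n(E_n)\to0$. So there are vectors $\mu_n$ with $N(\mu_n,D)(E_n)\to0$. Define
$$
\mathbb P_t=N\Big(\mu_n+\frac{tDa}{\sqrt{a^\top Da}},\,D\Big).
$$
Its parameter is $\langle a\mu_n\rangle+t\omega_n$. Its likelihood ratio to $\mathbb P_0$ is $\exp(t\xi-t^2/2)$, where $\xi=a^\top(Y-\mu_n)/\sqrt{a^\top Da}$ is $N(t,1)$ under $\mathbb P_t$. By Cauchy–Schwarz, $\mathbb P_t(E_n)\le e^{t^2/2}\mathbb P_0(E_n)^{1/2}\to0$ for each $t$.

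Give $t$ the prior $N(0,\lambda)$, with $\lambda$ so large that $\kappa\sqrt{1+1/\lambda}<1$. The posterior of $t$ is normal with variance $\lambda/(1+\lambda)$. Outside $E_n$, the posterior coverage of $C_n$ is therefore at most
$$
2\Phi\big(\kappa z\sqrt{1+1/\lambda}\big)-1<1-\alpha .
$$
By dominated convergence, the marginal probability of $E_n$ tends to zero. This contradicts validity, since every $\mathbb P_t$ belongs to $\mathcal P_n(3L^2)$. ∎

*Proof of Theorem 1, part 1.* Take $A\in\mathcal A_n(b_n)$ and a law in $\mathcal P_n(L)$ with error variances $\sigma_i^2$. Then
$$
e:=E(Y^\top AY)=\mu^\top A\mu+\sum_iA_{ii}\sigma_i^2\ge\sum_ia_i^2\sigma_i^2\ge n/L .
$$
By (6) and $A^2\preceq b_nA$,
$$
\operatorname{Var}(Y^\top AY)\le C(\mu^\top A^2\mu+\operatorname{tr}A^2)\le Cb_ne .
$$
Hence $Y^\top AY/e\to1$ in probability, uniformly over $\mathcal P_n(L)$. Assumption 1 gives Lyapunov's condition for $\sum_ia_i\varepsilon_i$, also uniformly. This proves validity.

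Taking $A=\operatorname{diag}(a^2)$ shows that $V_n(b_n)\le B$. For a minimizer $A$, the variance of $Y^\top AY/n$ under $\mathbb Q_n$ is
$$
2\operatorname{tr}\{(AS_n)^2\}/n^2\le2B^2b_n/n\to0 .
$$
So $V_n(b_n)$ is attained.

*Part 2.* Fix $\epsilon\in(0,1)$ and put $b=\epsilon n$. Since $\max_ia_i^2\le\sqrt{Bn}$, we have $b>2\max_ia_i^2$ for large $n$, and (2) is strictly feasible. Semidefinite duality gives $d\ge0$ and $G\succeq0$ such that
$$
\operatorname{diag}(d)\preceq S_n+G,\qquad nV_n(b)=\sum_ia_i^2d_i-b\operatorname{tr}G .
$$
In particular, $d_i\le B+G_{ii}$. Since $V_n(b)\ge0$, it follows that
$$
b\operatorname{tr}G\le Bn+\tfrac b2\operatorname{tr}G,\qquad\text{so}\qquad\operatorname{tr}G\le2B/\epsilon .
$$

Put $d'=(1-\epsilon)d+\epsilon/B$. Its entries are bounded above and away from zero, and $\operatorname{diag}(d')\preceq S_n+G$. Thus $\mathbb M_n=N(0,S_n+G)$ is a mixture of the laws $N(\mu,\operatorname{diag}(d'))$. Moreover,
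$$
\mathrm{KL}(\mathbb M_n\,\|\,\mathbb Q_n)\le\tfrac12\operatorname{tr}(S_n^{-1}G)\le B^2/\epsilon .
$$
The inequality $\mathbb M_n(E)\log\{1/\mathbb Q_n(E)\}\le\mathrm{KL}+\log2$ now gives contiguity. By Lemma 1,
$$
v_n\ge(1-\epsilon)\langle a^2d\rangle-o(1)\ge V_n(\epsilon n)-B\epsilon-o(1).
$$
Letting $\epsilon=\epsilon_n$ tend to zero sufficiently slowly completes the proof. ∎

### B.2 Proof of Theorem 2 and Corollary 1

For nonzero $c\ge0$, write $|c|_1=\langle c\rangle$ and $|c|_2=\langle c^2\rangle^{1/2}$. Set
$$
h(s)=\frac1n\sum_j\frac{\tau_j}{1+\tau_js},\qquad\Gamma(c)=|c|_2^2\,\Psi(N(c)).
$$
On $[0,\infty)$, $h$ is nonincreasing and at most $B$. Also $h((1+t)s)\ge h(s)/(1+t)$ for $t\ge0$. Rescaling $f$ and using Lagrange duality with multiplier $1/s$ gives
$$
\Gamma(c)=\min_{n^{-1}\sum_j f_j^2\le|c|_1^2}\frac1n\sum_j\tau_j(|c|_2-f_j)^2
=\sup_{s>0}\Big\{|c|_2^2h(s)-\frac{|c|_1^2}s\Big\}. \tag{7}
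$$
By the first expression, $\sqrt\Gamma$ is $\sqrt B$-Lipschitz in each of $|c|_1$ and $|c|_2$. By the second, $\Gamma$ is nonincreasing in $|c|_1$, nondecreasing in $|c|_2$, and at most $B|c|_2^2$.

The following proposition is proved in Section C.

**Proposition 1.** Under Assumption 2, almost surely $\|K\|\le C$ for all large $n$. Further, for each $\epsilon>0$ and $M>1$ there is a constant $J$ such that, almost surely for all large $n$, both statements below hold.

(a) For every $d\in[1/M,M]^n$ and every $A\succeq0$,
$$
\operatorname{tr}\{A(K+\operatorname{diag}(d))\}\ge\{h(\langle1/d\rangle)-\epsilon\}\operatorname{tr}A-J\|A\| .
$$

(b) For every $c\in[1/M,M]^n$, there is a matrix $0\preceq A\preceq JI$ with
$$
\frac1n\sum_i|A_{ii}-c_i^2|\le\epsilon,\qquad\frac1n\operatorname{tr}(AK)\le\Gamma(c)+\epsilon .
$$

*Proof of Theorem 2.* Work on the event where Proposition 1 holds for all rational $\epsilon$ and $M$. Theorem 1 then applies to $S_n=K+\operatorname{diag}(\sigma^2)$, with a larger constant. It suffices to show that $V_n(b_n)\ge v_n^*-o(1)$ for all caps $b_n=o(n)$, and that $V_n(n^{2/3})\le v_n^*+o(1)$. Below, $\tilde c$ denotes $c$ clipped entrywise to $[\epsilon,1/\epsilon]$, and $C$ does not depend on $\epsilon$.

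*Lower bound.* Let $A$ minimize (2), and put $c_i=\sqrt{A_{ii}}\ge|a_i|$. Since $S_n\succeq I/B$ and $V_n\le C$, we have $|c|_2\le C$. Hölder's inequality and Assumption 1 give $|c|_1\ge B^{-1/2}$. We claim that
$$
n^{-1}\operatorname{tr}(AK)\ge\Gamma(c)-o(1). \tag{8}
$$

We may assume $\Gamma(c)>0$. The last expression in braces in (7) is negative for $s<1/C$. For $s>1/\epsilon$, it exceeds its value at $1/\epsilon$ by at most $C\epsilon$. Hence some $s\in[1/C,1/\epsilon]$ achieves the supremum to within $C\epsilon$.

Set $d=|c|_1/(s\tilde c)$. Its entries lie in $[1/M,M]$ for some $M=M(\epsilon)$. Since $\tilde c\le c+\epsilon$ and $c^2/\tilde c\le c+\epsilon c^2$,
$$
\langle1/d\rangle\le(1+C\epsilon)s,\qquad\langle dc^2\rangle\le|c|_1^2/s+C\epsilon .
$$
Proposition 1(a) yields
$$
n^{-1}\operatorname{tr}(AK)\ge|c|_2^2h(s)-|c|_1^2/s-C\epsilon-Jb_n/n .
$$
As $\epsilon$ is arbitrary, (8) follows. Therefore
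$$
V_n(b_n)\ge\langle\sigma^2c^2\rangle+\Gamma(c)-o(1)\ge v_n^*-o(1).
$$

*Upper bound.* Let $c$ minimize (4). Comparison with $|a|$ gives $v_n^*\le2B$, so $|c|_2\le C$. Clipping gives
$$
|\tilde c|_2\le|c|_2+\epsilon,\qquad|\tilde c|_1\ge|c|_1-\epsilon|c|_2^2 .
$$
By the properties following (7), and since $\tilde c^2\le c^2+\epsilon^2$,
$$
\langle\sigma^2\tilde c^2\rangle+\Gamma(\tilde c)\le v_n^*+C\epsilon .
$$

Let $A_0$ be the matrix from Proposition 1(b) for $\tilde c$. Let $\Delta$ be diagonal, with $\Delta_{ii}=(a_i^2-(A_0)_{ii})_+$. We can have $\tilde c_i<|a_i|$ only if $|a_i|>1/\epsilon$. Assumption 1 therefore gives $n^{-1}\operatorname{tr}\Delta\le\epsilon+B\epsilon^2$.

The matrix $A=A_0+\Delta$ has norm at most $J+\sqrt{Bn}$, so it belongs to $\mathcal A_n(n^{2/3})$ for large $n$. Since $\|S_n\|\le C$, it satisfies $n^{-1}\operatorname{tr}(AS_n)\le v_n^*+C\epsilon$. ∎

*Proof of Corollary 1.* We have $N(c)\le n$, and $\Psi$ is nonincreasing. So $c\equiv1$ minimizes (4).

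For the matrix $A$ computed from $K+I$, the upper bound above gives
$$
n^{-1}\operatorname{tr}A+n^{-1}\operatorname{tr}(AK)\le1+\Psi(n)+o(1).
$$
Also $A_{ii}\ge1$, and (8) gives $n^{-1}\operatorname{tr}(AK)\ge\Psi(n)-o(1)$. Hence $n^{-1}\sum_i|A_{ii}-1|\to0$ and $n^{-1}\operatorname{tr}(AK)=\Psi(n)+o(1)$. Under the covariance $tK+\operatorname{diag}(\sigma^2)$, the same interval thus attains $\langle\sigma^2\rangle+t\Psi(n)$, which is optimal.

For equal $\tau_j$, convexity and symmetry give the minimizer $f_j=\min(1,\sqrt{n/p})$. ∎

### B.3 Proof of Theorem 3

*Lower bound.* If $\pi=\nu*N(0,g)$, then $\mathbb Q_n$ is itself a mixture of the laws $N(\mu,(\sigma^2+g)I)$. Apply Lemma 1 and take the supremum over $g$.

*Construction.* Put $\tilde Y=U^\top Y$ and $\hat\phi(t)=n^{-1}\sum_je^{\mathrm it\tilde Y_j}$. Define $\|\phi\|_*^2=\int|\phi(t)|^2e^{-t^2}dt$. Let $\mathcal G_v$ be the set of characteristic functions of the laws $\nu*N(0,v)$. These sets decrease with $v$. Use the interval $\hat\theta_n\pm z\sqrt{\hat v/n}$, where
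$$
\hat v=\sup\Big\{v\ge0:\ \inf_{\phi\in\mathcal G_v}\|\hat\phi-\phi\|_*^2\le n^{-1/4}\Big\}.
$$

*Validity.* Fix a law in $\mathcal P_n(L)$, with average error variance $\bar v$. Let $\phi_\mu$ be the empirical characteristic function of the entries of $U^\top\mu$. Replace the errors one at a time by Gaussians with the same variances. Since $|U_{ij}|=n^{-1/2}$, Taylor's theorem gives
$$
|E\hat\phi(t)-\phi_\mu(t)e^{-\bar vt^2/2}|\le C|t|^3n^{-1/2}.
$$

Next replace $\varepsilon_i$ by an independent copy, and call the difference $\delta_i$. This changes $\hat\phi(t)$ by at most
$$
\frac{|t\delta_iw_i|}n+\frac{t^2\delta_i^2}{2n},\qquad\text{where } w=U\big(e^{\mathrm it\tilde Y_j}\big)_{j\le n}\text{ and }\sum_i|w_i|^2=n .
$$
The fourth-moment bound gives $E\max_i\delta_i^2\le C\sqrt n$. By the Efron–Stein inequality, $\operatorname{Var}\hat\phi(t)\le C(1+t^4)n^{-1/2}$. Consequently,
$$
E\|\hat\phi-\phi_\mu e^{-\bar vt^2/2}\|_*^2\le Cn^{-1/2}.
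$$
Markov's inequality shows that $\hat v\ge\bar v$ with probability at least $1-Cn^{-1/4}$, uniformly over $\mathcal P_n(L)$. Lyapunov's theorem then gives validity.

*Length.* Under (5), the $\tilde Y_j$ are i.i.d. from $\pi*N(0,\sigma^2)$. Let $\phi$ be the characteristic function of this law, so that $\|\hat\phi-\phi\|_*\to0$ in probability. Fix $v>\sigma^2+g(\pi)$.

Suppose $\phi$ were at distance zero from $\mathcal G_v$. Then $\phi(t)e^{vt^2/2}$ would be an almost-everywhere limit of characteristic functions. By dominated convergence, it would be positive definite in the integral sense. It is continuous and equals one at zero, so Bochner's theorem would make it a characteristic function. Then $N(0,v-\sigma^2)$ would be a convolution factor of $\pi$, a contradiction.

The distance is therefore positive, and $\mathbb Q_n(\hat v>v)\to0$. ∎

## C Auxiliary results: proof of Proposition 1

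Let $x_j$ be the columns of $X$. Put $W=n^{-1/2}X\operatorname{diag}(\tau)^{1/2}$, so that $K=WW^\top$. We show that each assertion fails with exponentially small probability. The Borel–Cantelli lemma then gives the proposition.

### C.1 Reduction to Gaussian concentration

If $X$ has independent centered entries with sub-Gaussian norms at most $u$, then
$$
\|W\|\le Cu\Big\{\Big(\frac1n\sum_j\tau_j\Big)^{1/2}+\max_j\tau_j^{1/2}\Big\} \tag{9}
$$
with probability at least $1-2e^{-n}$. This standard bound follows from Bernstein's inequality and a net of the unit sphere in $\mathbb R^n$; see Rudelson and Vershynin (2013). It proves $\|K\|\le C$.

A bounded entry can be written as $\psi(\xi)$, with $\xi$ standard normal and $\psi$ bounded and monotone. Approximate $\psi$ almost everywhere by uniformly bounded Lipschitz functions, standardized to mean zero and variance one. By dominated convergence, the error tends to zero in sub-Gaussian norm. Applying (9) to the error, we see that the change in $K$ can be made arbitrarily small in operator norm. Both (a) and (b) are stable under such a change; for (b), note that $\operatorname{tr}A\le(M^2+\epsilon)n$.

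We may therefore assume that $X_{ij}=\psi(\xi_{ij})$, with $\psi$ Lipschitz and the $\xi_{ij}$ independent standard normal. Let $F$ be real-valued and $\lambda$-Lipschitz in Frobenius norm. Gaussian concentration gives
$$
P\{|F(W)-\bar F|>t\}\le2\exp\{-nt^2/(C\lambda^2)\}, \tag{10}
$$
where $\bar F$ is either the mean or a median.

### C.2 Proof of part (a)

*Step 1: a fixed diagonal.* Let $D=\operatorname{diag}(d)$ and $s=\langle1/d\rangle\le M$. We show that, uniformly in $d$,
$$
P\{\lambda_{\min}(K+D)\ge h(s)-\epsilon\}\to1 . \tag{11}
$$
Start with $\Sigma=nD$ and $\ell=0$, and add the matrices $\tau_jx_jx_j^\top$ to $\Sigma$ in order. We move $\ell$ so that $R=(\Sigma-\ell I)^{-1}$ stays positive definite and $\operatorname{tr}R$ never increases. Initially, $\operatorname{tr}R=s$.

Fix $\eta>0$ small enough that $\vartheta=1-B\sqrt\eta>0$. Before each addition, lower $\ell$ by $1/\eta$ repeatedly, as long as $\|R\|>\eta$. Each such move reduces $\operatorname{tr}R$ by at least $\eta/2$. Over the whole process, these moves lower $\ell$ by at most $2M/\eta^2$.

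Then add $\tau_jx_jx_j^\top$ and raise $\ell$ by
$$
\delta_j=\vartheta^2\,\frac{\tau_j\min(u_j,\eta^{-1/2})}{1+\tau_jx_j^\top Rx_j},\qquad
u_j=\frac{x_j^\top R^2x_j}{\operatorname{tr}R^2}.
$$
Here $R$, $\Sigma$ and $\ell$ denote the values before the addition. Since $\delta_j\|R\|\le1-\vartheta$, the matrix $R'=(\Sigma-(\ell+\delta_j)I)^{-1}$ commutes with $R$ and satisfies $R\preceq R'\preceq R/\vartheta$. By the Sherman–Morrison formula, the trace changes by
$$
\delta_j\operatorname{tr}(RR')-\frac{\tau_jx_j^\top R'^2x_j}{1+\tau_jx_j^\top R'x_j}
\le\frac{\delta_j\operatorname{tr}R^2}\vartheta-\frac{\vartheta\tau_jx_j^\top R^2x_j}{1+\tau_jx_j^\top Rx_j}\le0,
$$
as required.

Condition on the previous columns. Then $Eu_j=1$, and (6) gives $Eu_j^2\le C$ and $\operatorname{Var}(x_j^\top Rx_j)\le C\eta$. In particular, $E\min(u_j,\eta^{-1/2})\ge1-C\sqrt\eta$. Since $\operatorname{tr}R\le s$,
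$$
\frac1{1+\tau_jx_j^\top Rx_j}\ge\frac1{1+\tau_js}-B\,|x_j^\top Rx_j-\operatorname{tr}R| .
$$
By Cauchy–Schwarz,
$$
E(\delta_j\mid x_1,\dots,x_{j-1})\ge\frac{\tau_j}{1+\tau_js}-C\tau_j\sqrt\eta,\qquad E\delta_j^2\le C\tau_j^2,
$$
with $C$ independent of $\eta$. The martingale part of $\sum_j\delta_j$ thus has variance $O(n)$. At the end of the process,
$$
\lambda_{\min}(K+D)\ge\ell/n\ge h(s)-C\sqrt\eta-o_P(1).
$$
Taking $\eta$ small proves (11).

*Step 2: all diagonals.* For an integer $k$, define
$$
F_d(W)=\min_\Pi\big\{k^{-1}\operatorname{tr}\big(\Pi(WW^\top+D)\big)\big\}^{1/2},
$$
where $\Pi$ ranges over orthogonal projections of rank $k$. Then $F_d^2$ is the average of the $k$ smallest eigenvalues of $K+D$, and $F_d$ is $k^{-1/2}$-Lipschitz in $W$. By (11), its median is at least $\{(h(s)-\epsilon)_+\}^{1/2}$ for large $n$. By (10), the $k$th smallest eigenvalue is at least $h(s)-C\epsilon$, except with probability $2\exp(-nk\epsilon^2/C)$.

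Take a grid in $[1/M,M]^n$ whose coordinates are geometrically spaced with ratio $1+\epsilon$. It has $e^{O(n)}$ points, so a sufficiently large constant $k$ permits a union bound. For general $d$, choose a grid point with $d'\le d\le(1+\epsilon)d'$. The eigenvalues for $d$ dominate those for $d'$, and $h(\langle1/d'\rangle)\ge h(\langle1/d\rangle)/(1+\epsilon)$.

Thus, for every $d$, all but $k$ eigenvalues of $K+D$ are at least $h(\langle1/d\rangle)-C\epsilon$. The others are nonnegative, and $h\le B$. After rescaling $\epsilon$, this proves (a) with $J=kB$. ∎

### C.3 Proof of part (b)

We construct $A$ from the imaginary part of a resolvent. Assume $\epsilon\le1/2$.

*Step 1: choice of parameters.* Fix $c$, and put $\rho=|c|_1^2/|c|_2^2\in[M^{-4},1]$. Define
$$
\mathrm{df}(s)=\frac1n\sum_j\Big(\frac{\tau_js}{1+\tau_js}\Big)^2\le Bs .
$$
Let $s$ be the largest number in $(0,1/\epsilon]$ with $\mathrm{df}(s)\le(1-\epsilon)\rho$. Then $s\ge\rho/(2B)$. Either $s=1/\epsilon$ or $\mathrm{df}(s)=(1-\epsilon)\rho$. In both cases, (7) gives
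$$
\frac1n\sum_j\frac{\tau_j}{(1+\tau_js)^2}=h(s)-\frac{\mathrm{df}(s)}s\le\frac{\Gamma(c)}{|c|_2^2}+2B\epsilon . \tag{12}
$$

Put $t=|c|_1/s$, $d=t/c$ and $D=\operatorname{diag}(d)$. Then $\langle1/d\rangle=s$ and $\langle1/d^2\rangle=s^2/\rho$. The entries of $d$ lie in a compact subset of $(0,\infty)$ that depends only on $\epsilon$, $M$ and $B$. For $\eta>0$, set
$$
T=(D-\mathrm i\eta I)^{-1},\qquad m=\frac1n\operatorname{tr}T,\qquad\zeta=\mathrm i\eta+h(m),
$$
$$
\kappa=\frac{\|T\|_F^2}n\cdot\frac1n\sum_j\frac{\tau_j^2}{|1+\tau_jm|^2}.
$$
Uniformly in $c$ and $n$, we have $m=s+O(\eta)$ and $\kappa=\mathrm{df}(s)/\rho+O(\eta)$. Fix $\eta$ small enough that $\kappa\le1-\epsilon/2$. A direct calculation gives
$$
\operatorname{Im}\zeta=\eta(1-\kappa)\ge\eta\epsilon/2,\qquad T=\{D+(h(m)-\zeta)I\}^{-1}.
$$
Let $R=(K+D-\zeta I)^{-1}$. In Steps 2 and 3, constants may depend on $\epsilon$, $M$ and $\eta$. All bounds are uniform in $c$ and in deterministic matrices $\Theta$ with $\|\Theta\|\le1$.

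*Step 2: concentration.* We have $\|R\|\le1/\operatorname{Im}\zeta$. The identity $RK=I-R(D-\zeta I)$ gives $\|RW\|^2=\|RKR^*\|\le C$. Differentiating, we find that $W\mapsto n^{-1}\operatorname{tr}(\Theta R)$ is $Cn^{-1/2}$-Lipschitz. Applying (10) to its real and imaginary parts,
$$
P\big\{n^{-1}|\operatorname{tr}\Theta(R-ER)|>\delta\big\}\le4e^{-n^2\delta^2/C}. \tag{13}
$$

*Step 3: the mean.* Let $u=n^{-1}E\operatorname{tr}R$. Then $|u|\le C$. Also $\operatorname{Im}u\ge1/C$, because $\operatorname{Im}R=(\operatorname{Im}\zeta)RR^*$ and $\|K\|\le C$ with high probability. It follows that $|1+\tau_ju|\ge\operatorname{Im}u/|u|\ge1/C$. Since $\operatorname{Im}h(u)\le0$, the matrix $T_u=\{D+(h(u)-\zeta)I\}^{-1}$ has norm at most $1/\operatorname{Im}\zeta$.

Let $R_j$ be the resolvent with column $j$ removed. The identity $R-T_u=T_u(h(u)I-K)R$ and the Sherman–Morrison formula give
$$
\frac1n\operatorname{tr}\Theta(R-T_u)=\frac1n\sum_j\tau_j\Big(\frac y{1+\tau_ju}-\frac{y_j}{1+\tau_jq_j}\Big),
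$$
where
$$
y=\frac1n\operatorname{tr}(R\Theta T_u),\qquad y_j=\frac1nx_j^\top R_j\Theta T_ux_j,\qquad q_j=\frac1nx_j^\top R_jx_j .
$$
The difference $R-R_j$ has rank at most one and bounded norm. So (6) and (13) show that $y_j-y$ and $q_j-u$ are $O(n^{-1/2})$ in $L^2$. Also,
$$
|1+\tau_jq_j|^{-1}=|1-\tau_jx_j^\top Rx_j/n|\le1+C\|x_j\|^2/n,
$$
which is bounded in $L^2$. Cauchy–Schwarz and $n^{-1}\sum_j\tau_j\le B$ yield
$$
n^{-1}\operatorname{tr}\Theta(ER-T_u)=O(n^{-1/2}). \tag{14}
$$

In particular, $u=n^{-1}\operatorname{tr}T_u+o(1)$. Define $\kappa_u$ like $\kappa$, with $(T_u,u)$ in place of $(T,m)$. Taking imaginary parts gives $\operatorname{Im}u\ge\kappa_u\operatorname{Im}u-o(1)$, so $\kappa_u\le1+o(1)$. Subtracting the equation for $m$ gives
$$
u-m=(u-m)\,\frac{\operatorname{tr}(T_uT)}n\cdot\frac1n\sum_j\frac{\tau_j^2}{(1+\tau_ju)(1+\tau_jm)}+o(1).
$$
By Cauchy–Schwarz, the factor multiplying $u-m$ has modulus at most $\sqrt{\kappa\kappa_u}$. For large $n$, this is bounded away from one. Hence $u-m\to0$, and (14) gives $n^{-1}\operatorname{tr}\Theta(ER-T)\to0$.

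*Step 4: the matrix $A$.* Take a grid of vectors $c$ with mesh $\epsilon$. Apply (13) to every grid point and every diagonal sign matrix $\Theta$. There are $e^{O(n)}$ such pairs. Thus, for each fixed $\delta>0$ and outside an exponentially small event, all grid points satisfy
$$
\frac1n\sum_i|R_{ii}-T_{ii}|\le\delta .
$$
Since $KR=I-(D-\zeta I)R$, this also gives $n^{-1}\operatorname{tr}(KR)=m\,h(m)+O(\delta)$.

Set $A=(t^2/\eta)\operatorname{Im}R$. This matrix is real and positive semidefinite, and its norm is bounded by a constant. The deterministic approximations to its diagonal and to $n^{-1}\operatorname{tr}(AK)$ are
$$
\frac{t^2}\eta\operatorname{Im}T_{ii}=\frac{t^2}{d_i^2+\eta^2}=c_i^2+O(\eta)
$$
and
$$
\frac{t^2}\eta\operatorname{Im}\{m\,h(m)\}
=\frac{t^2\|T\|_F^2}n\cdot\frac1n\sum_j\frac{\tau_j}{|1+\tau_jm|^2}
\le\Gamma(c)+2BM^2\epsilon+O(\eta).
$$
The last inequality uses (12).

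Choose $\eta$ small, and then $\delta$ small. This proves (b) on the grid, with errors at most $C\epsilon$, where $C$ depends only on $B$ and $M$. The Lipschitz property following (7) extends the result to all $c$. Rescaling $\epsilon$ completes the proof. ∎
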